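# The Cost of Cascading Missed Detections Under Multiple Change Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The Anytime Tracking CUSUM (ATC) algorithm of Gafni, Iyengar and Zeevi tracks a mean with $S$ change points over $T$ rounds. It restarts a running average whenever a CUSUM statistic crosses a threshold, and has regret $O(S\log T)$ against a lower bound of $\Omega(S\log(T/S))$. We ask whether any choice of threshold closes this gap when $S$ is unknown. The obstacle is a cascade: missed changes postpone the restart, the threshold keeps growing, and larger changes can then be missed. In Gaussian noise of known variance, we show that the noise itself ends such cascades, but only at a critical threshold. At $n$ steps after a restart, the threshold $\sqrt{2\log n}+4$ is rate-optimal for all $S$ and $T$ simultaneously. Every nondecreasing schedule with this property is within an additive constant of it. For larger thresholds we find the exact leading constant of the regret, which has a phase transition in the density of changes. Over all sub-Gaussian noise, no threshold closes the gap. The smallest possible loss is a factor $\Theta(\log T/\log\log T)$ for monotone thresholds and $\Theta(\log\log T/\log\log\log T)$ for arbitrary ones.

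## 1 Introduction

### 1.1 Background

A common way to learn in a changing environment is to run a stationary estimator and restart it when a detector raises an alarm. Gafni, Iyengar and Zeevi (2026), henceforth GIZ, analyze this design for mean tracking without assuming that changes are detectable. A missed change then contaminates the data against which later changes are tested. They call this *endogenous confounding*, and show that its cost per change is at most of the order of the squared threshold.

The threshold is itself endogenous. It grows with the time since the last restart, and missed detections prolong that time. A learner that catches every change restarts about every $T/S$ steps, so it needs a squared threshold of order $\log(T/S)$. A learner that keeps missing changes sees its squared threshold rise to order $\log T$, and may then miss changes that each cost that much. We call such a run of missed detections a *cascade*.

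This paper asks what cascades cost, and whether a better threshold removes the cost.

### 1.2 Main contributions

A change that falls short of the threshold still has a small chance of being pushed over it by noise. A long cascade offers many such chances. A confidence-bound analysis discards this effect, and it turns out to determine the answer.

We measure a threshold by its *price*: the worst ratio, over all $S$, of its regret to the lower bound of GIZ. We work with a version of ATC that keeps no sample at a restart, whereas GIZ keep one (Section 3.1).

**A critical threshold.** In Gaussian noise, $\sqrt{2\log n}+4$ has bounded price, and each change costs at most $(3+o(1))\log(T/S)$ (Theorem 4.1). A nondecreasing schedule has bounded price only if it equals $\sqrt{2\log n}+O(1)$ (Theorem 4.3).

**A phase transition.** For thresholds asymptotic to $\sqrt{c\log n}$ and $S\approx T^\beta$, we compute the leading constant of the worst-case regret (Theorem 4.5). For each $c>2$, cascades dominate beyond an explicit $\beta_c<1$. In that phase, *less noise gives more regret*.

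**The limits of thresholds in sub-Gaussian noise.** Here the noise may be too weak to help. The best price is $\Theta(\log T/\log\log T)$ among thresholds that never decrease between alarms. It is $\Theta(\log\log T/\log\log\log T)$ among all thresholds, and a randomized threshold attains this (Theorems 4.2 and 4.4).

### 1.3 Related literature

**Online learning with changes.** The model, the algorithm and the comparison of accumulated bias with the population CUSUM statistic are due to GIZ. They ask whether the rate $S\log(T/S)$ is attainable without knowing $S$ and $T$. For mixable losses, including squared loss on bounded data, mixtures over segmentations attain it (Willems, 1996; Shamir and Merhav, 1999; Koolen and de Rooij, 2013; Gokcesu and Gokcesu, 2021). Our question is what detection and restart can achieve. The constant 3 corresponds to the coding cost found by Merhav (1993), namely $\log T$ nats per change point and $\frac12\log T$ per parameter, with one nat worth two units of squared error.

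**Change detection.** The statistic is the generalized likelihood ratio for a mean shift (Siegmund and Venkatraman, 1995; Lai and Xing, 2010). Time-uniform thresholds are given by Maillard (2019) and Yu et al. (2023). These works study false alarms and delay, and their multiple-change guarantees assume detectability. The scale $\log\log T$ in our results comes from the null behavior of the statistic (Darling and Erdős, 1956).

**Detection aided by noise.** That noise can improve a fixed detector is known as stochastic resonance (Kay, 2000; Chen et al., 2008). The cascade term in Theorem 4.5 has the form of the detection boundary of the maximum test for sparse normal means (Donoho and Jin, 2004, Theorem 1.3). We are not aware of earlier work in which this effect determines the regret of a restart algorithm.

## 2 Problem formulation

The learner observes $X_t=\mu_t+Z_t$ for $t=1,\dots,T$, where the $Z_t$ are independent and centered. Deterministic change points $1=\tau_0<\tau_1<\dots<\tau_S<\tau_{S+1}=T+1$ define segments $\mathcal I_j=[\tau_j,\tau_{j+1})$, on each of which the observations are identically distributed. There is no minimum spacing, and consecutive segments may have equal means. We assume $\max_{s,t}|\mu_s-\mu_t|\le M$, with $M>0$ fixed in all asymptotic statements.

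We scale the known variance proxy to one, so that $\mathbb Ee^{\lambda Z_t}\le e^{\lambda^2/2}$. Let $\mathcal E_{S,T}$ be the class of such environments with at most $S$ change points. Let $\mathcal G_{S,T}$ be the subclass with $Z_t\sim\mathcal N(0,1)$.

A policy $\pi$ predicts $\hat\mu_t$ from $X_1,\dots,X_{t-1}$. Its worst-case regret is

$$\mathcal R_T(\pi;\mathcal E_{S,T})=\sup_{\nu\in\mathcal E_{S,T}}\mathbb E_{\pi,\nu}\sum_{t=2}^T(\hat\mu_t-\mu_t)^2 .$$

GIZ (Theorem 4.2) prove a lower bound of order $(S+1)\log(eT/(S+1))$ for every policy, when $1\le S<T$ and $M$ exceeds a universal constant. Their proof uses Gaussian environments. We therefore define the *price* of $\pi$ as

$$\rho_T(\pi;\mathcal E)=\max_{0\le S<T}\frac{\mathcal R_T(\pi;\mathcal E_{S,T})}{(S+1)\log\big(eT/(S+1)\big)},$$

and define $\rho_T(\pi;\mathcal G)$ likewise.

## 3 ATC with a general threshold

### 3.1 Algorithm structure

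Write $\bar x_{a:b}$ for the average of $x_a,\dots,x_b$. For $r<k<t$, let

$$D^r_{k,t}(x)=\sqrt{\frac{(k-r)(t-k)}{t-r}}\,\big(\bar x_{k:t-1}-\bar x_{r:k-1}\big),\qquad C^r_t(x)=\max_{r<k<t}|D^r_{k,t}(x)| .$$

> **Algorithm 1.** Set $r\gets1$ and observe $X_1$. For $t=2,3,\dots$:
> 1. Predict $\hat\mu_t=\bar X_{r:t-1}$.
> 2. If $t-r\ge2$ and $C^r_t(X)\ge\gamma_t$, raise an alarm and set $r\gets t$.
> 3. Observe $X_t$.

GIZ test before predicting and set $r\gets t-1$. Our convention makes successive runs use disjoint data.

Let $r_t$ be the value of $r$ in step 1 at time $t$, and call $n_t=t-r_t$ the *age*. We identify a threshold with the policy it defines, and consider three nested classes.

- A *threshold rule* lets $\gamma_t\in[0,\infty]$ be any function of $t$, $T$, the earlier alarm times, and a random seed independent of the data.
- A rule is *monotone* if $\gamma_{t+1}\ge\gamma_t$ whenever there is no alarm at $t$. The threshold of GIZ is monotone.
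- A *schedule* is a rule $\gamma_t=\gamma(n_t)$, for a fixed nondecreasing $\gamma:\mathbb N\to[0,\infty)$.

The *critical schedule* is

$$\gamma^\star(n)=\sqrt{2\log n}+4 .$$

### 3.2 The alarm budget of missed detections

Fix a schedule, and let the test also run at time $T+1$. Let $r(j)$ be the last restart time that is at most $\tau_j$, and let $J=\{1\le j\le S:r(j)<\tau_j\}$. For $j\in J$, define

$$N_j=\tau_{j+1}-r(j),\qquad u_j=\min\Big\{\big|D^{r(j)}_{\tau_j,\tau_{j+1}}(\mu)\big|,\ \gamma(N_j)\Big\},$$

$$q_j=\mathbb P\big(\text{an alarm occurs in }(\tau_j,\tau_{j+1}]\ \big|\ r(j)\big).$$

Thus $u_j^2$ is the effective signal-to-noise ratio of GIZ at the end of segment $j$, capped at the squared threshold.

**Proposition 3.1 (Alarm budget).** *For a Gaussian environment with $S$ change points and a schedule $\gamma\ge\gamma^\star$:*

*(i) $u_j\le\gamma(N_j)-\sqrt{2\log(1/q_j)}+2$ for every $j\in J$.*

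*(ii) $\mathbb E\sum_{j\in J}N_jq_j\le2T$.*

*(iii) The regret is at most*

$$\mathbb E\sum_{j\in J}\big[(u_j+1)^2+q_j\log N_j\big]+2(M^2+1)S+\log T+2 .$$

The proof is in App. A.2. By (i), a costly change must carry a substantial alarm probability. By (ii), these probabilities have a total budget, because an alarm at age $n$ discards $n$ samples and there are only $T$ samples.

## 4 Regret Analysis

### 4.1 Upper bounds

**Theorem 4.1 (The critical schedule is rate-optimal).** *Let $\gamma$ be a schedule with $4\le\gamma(n)-\sqrt{2\log n}\le a$ for all $n$. For $1\le S<T$ and $\Lambda=\log(1+2T/S)$,*

$$\mathcal R_T(\gamma;\mathcal G_{S,T})\le3S\Lambda+B_aS\big(\sqrt\Lambda+M^2\big)+\log T+2,$$

*where $B_a$ depends only on $a$. For $S=0$ the regret is at most $\log T+2$. In particular, $\sup_T\rho_T(\gamma;\mathcal G)<\infty$.*

*Proof sketch.* Proposition 3.1(i) gives $u_j\le\sqrt{2\log(1+N_jq_j)}+O(1)$. The cost of a change then depends on the age only through $N_jq_j$, whose average is at most $2T/S$. The full proof is in App. A.3.

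For general noise, the learner can supply randomness of its own. Let

$$\gamma_t=4\sqrt{\log_+\big(U_t/p(n_t)\big)},\qquad p(n)=\frac1{18\,n\log^3(en)},\tag{1}$$

where $\log_+=\max\{\log,0\}$.

**Theorem 4.2 (Upper bounds in sub-Gaussian noise).** *If the $U_t$ are independent and uniform on $[0,1]$, rule (1) satisfies*

$$\mathcal R_T(\pi;\mathcal E_{S,T})\le B(S+1)\Big(\log\frac{eT}{S+1}+\log\log(eT)+M^2\Big)$$

*for a universal constant $B$, and $\rho_T(\pi;\mathcal E)=O(\log\log T/\log\log\log T)$. If $U_t\equiv1$, rule (1) is a schedule with $\rho_T(\pi;\mathcal E)=O(\log T/\log\log T)$.*

*Proof sketch.* The alarm probability in (1) is exponential in the squared statistic, so the alarm budget bounds an exponential moment of that statistic. A sum-of-squares identity converts this into regret. The full proof is in App. A.4.

### 4.2 Lower bounds

**Theorem 4.3 (The critical schedule is necessary).** *If a schedule satisfies $\sup_T\rho_T(\gamma;\mathcal G)<\infty$, then $\gamma(n)=\sqrt{2\log n}+O(1)$.*

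**Theorem 4.4 (Lower bounds in sub-Gaussian noise).** *There are $c_M>0$ and $T_M$ such that for all $T\ge T_M$:*

*(a) every monotone rule has $\rho_T(\pi;\mathcal E)\ge c_M\log T/\log\log T$;*

*(b) every threshold rule has $\rho_T(\pi;\mathcal E)\ge c_M\log\log T/\log\log\log T$.*

*Proof sketch.* A rule with small regret on pure Gaussian noise has a long window in which alarms are unlikely. We place a square wave there, as strong as possible without causing an alarm. For Theorem 4.3 the noise continues, and the wave uses the gap between the threshold and $\sqrt{2\log n}$.

For Theorem 4.4 the noise is switched off, and the wave uses a constant fraction of the whole threshold. The preceding noise forces a monotone threshold up to order $\sqrt{\log T}$, and any threshold up to order $\sqrt{\log\log T}$. The full proofs are in Apps. A.6 and A.7.

### 4.3 The exact cost of a high threshold

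**Theorem 4.5 (Phase transition).** *Let $\gamma\ge\gamma^\star$ be a schedule with $\gamma(n)^2/\log n\to c\in[2,\infty)$. Let $S=T^{\beta+o(1)}$ with $0<\beta<1$. Then*

$$\lim_{T\to\infty}\frac{\mathcal R_T(\gamma;\mathcal G_{S,T})}{S\log T}=\max\Big\{(c+1)(1-\beta),\ \big(\sqrt c-\sqrt{2\beta}\big)^2\Big\}.$$

The proof is in App. A.8. The first term is attained by equally spaced changes, nearly all of which are detected. The second is attained by one cascade of $S$ missed changes. The cascade is worse exactly when

$$\beta>\beta_c=\big(\sqrt{3c+3}-\sqrt{2c}\big)^{-2}.$$

We have $\beta_2=1$, and $\beta_c<1$ for every $c>2$. For example, $\beta_6\approx0.80$.

### 4.4 Discussion

- **Less noise can mean more regret.** Suppose the noise is $\mathcal N(0,\lambda^2)$ with $0<\lambda\le1$, and the schedule is unchanged. By rescaling, the limit in Theorem 4.5 becomes
$$\max\big\{(c+\lambda^2)(1-\beta),\ (\sqrt c-\lambda\sqrt{2\beta})^2\big\}.$$
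For the critical schedule and $\beta=0.9$, this is $0.3$ at $\lambda=1$ and about $0.55$ at $\lambda=1/2$. It tends to $2$ as $\lambda\to0$. By Theorem 4.3, no schedule has bounded price at two different Gaussian variances.
- **The upper bound of GIZ is tight for their algorithm.** With their own threshold and restart convention, the worst-case regret is $\Omega(S\log T)$ for all $S$ up to order $T/\log T$, even in Gaussian noise (App. A.9).
- **Scope.** Our lower bounds concern Algorithm 1. They do not apply to mixtures, to other statistics, or to thresholds that inspect the observations directly. The constants in (1) are not tuned for practice.

## 5 Conclusion and Future Work

Cascades of missed detections account for the gap between ATC and the minimax lower bound. A critical threshold removes the gap when the noise is Gaussian with known variance. When only a variance proxy is known, randomizing the threshold shrinks the gap as far as any threshold can.

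The remaining $\log\log T$ term arises because one threshold serves all split points. It would be natural to combine randomization with the scale-dependent corrections of Dümbgen and Spokoiny (2001). Another question is whether an online variance estimate can hold a schedule at its critical value.

## A Appendix

### A.1 Notation and preliminary lemmas

The *restart times* are $1$ and the alarm times. They cut $\{1,\dots,T\}$ into $K$ *blocks*, each beginning at a restart time. A block of $L$ samples makes at most $L$ predictions, at ages $1,2,\dots$. Whether $r$ is a restart time depends only on the seed and the samples before $r$.

A block other than the last is *clean* if its samples lie in one segment, and *mixed* otherwise. There are at most $S$ mixed blocks, so

$$K\le S+1+\#\{\text{clean blocks}\}.\tag{2}$$

Each $D^r_{k,t}$ is a linear functional of Euclidean norm one that vanishes on constants, and $C^r_t$ is a seminorm. Write $H_n=\sum_{i\le n}1/i$ and $b_t=\bar\mu_{r_t:t-1}-\mu_t$. The standard normal tail $\bar\Phi$ and density $\phi$ satisfy

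$$\bar\Phi(x)\ge\phi(x+1)\ge e^{-(x+2)^2/2}\qquad(x\ge0).\tag{3}$$

**Lemma A.1 (Exact decomposition).** *Consider any threshold rule in Gaussian noise. Given $r_t=r$, we have $\bar Z_{r:t-1}\sim\mathcal N(0,1/(t-r))$, and hence*

$$\mathbb E(\hat\mu_t-\mu_t)^2=\mathbb E\big[b_t^2+1/n_t\big].$$

*For $r<k<t$, given $r_{k+1}=r$, we have $D^r_{k,t}(Z)\sim\mathcal N(0,1)$.*

*Proof.* Fix $r<k$. The statistics are invariant under a common shift of the samples. So the events $\{r_k=r\}$ and $\{r_{k+1}=r\}$ are determined by the seed, by $(Z_i)_{i<r}$, and by the residuals $(Z_i-\bar Z_{r:k-1})_{r\le i<k}$. These are jointly independent of $(\bar Z_{r:k-1},Z_k,Z_{k+1},\dots)$. Both claims follow. ∎

**Lemma A.2 (False alarms).** *For standard Gaussian $Z$, $n\ge2$ and $x\ge2$,*

$$\mathbb P\big(C^r_{r+n}(Z)\ge x\big)\le10\,x^2(\log n)\,e^{-x^2/2}.\tag{4}$$

*Consequently,*

$$\sum_{n\ge2}H_n\,\mathbb P\big(C^r_{r+n}(Z)\ge\gamma^\star(n)\big)\le\tfrac12 .\tag{5}$$

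*Proof.* Put $s_k=k/(n-k)\in[1/n,n]$. For $k\le l$, the covariance of $D^r_{r+k,r+n}(Z)$ and $D^r_{r+l,r+n}(Z)$ is $\sqrt{s_k/s_l}$. These variables therefore have the joint law of $W(s_k)/\sqrt{s_k}$, for a Brownian motion $W$.

Cover $[1/n,n]$ by at most $3x^2\log n$ intervals $[v,ve^{1/x^2}]$. On each, the probability that $|W|$ reaches $x\sqrt v$ is at most $2\exp(-x^2e^{-1/x^2}/2)\le2\sqrt e\,e^{-x^2/2}$. This gives (4).

Let $y=\sqrt{2\log n}$ and $l=\log(en)=1+y^2/2$. Then $H_n\le l\le e^{3y/4}$ and $y+4\le4e^{y/4}$. The $n$th term of (5) is at most

$$\frac{10\,l^4(y+4)^2e^{-4y-8}}{n\,l^2}\le\frac{160e^{-8}}{n\log^2(en)} .$$

Finally, $\sum_{n\ge2}1/(n\log^2(en))\le1$. ∎

### A.2 Proof of Proposition 3.1

Note that $r(j)=r_{\tau_j+1}$. Condition on $r(j)=r<\tau_j$. Put $a=\tau_j-r$ and $\delta=|\bar\mu_{r:\tau_j-1}-\mu_{\tau_j}|$, and let

$$d(s)=\delta\sqrt{as/(a+s)},\qquad0\le s\le|\mathcal I_j| .$$

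This is nondecreasing, and equals $|D^r_{\tau_j,\tau_j+s}(\mu)|$ for $s\ge1$. By Lemma A.1, for $s\ge1$ and $\xi\sim\mathcal N(0,1)$,

$$\mathbb P\big(\text{no alarm in }(\tau_j,\tau_j+s]\ \big|\ r(j)=r\big)\le\mathbb P\big(d(s)\le\gamma(N_j)+\xi\big).\tag{6}$$

**Part (i).** Taking $s=|\mathcal I_j|$ gives $q_j\ge\bar\Phi(\gamma(N_j)-u_j)$. Apply (3).

**Part (ii).** Let $A_j$ be the event that $j\in J$ and an alarm occurs in $(\tau_j,\tau_{j+1}]$. Over those $j$ for which $A_j$ holds, the intervals $[r(j),\tau_j)$ are disjoint. Since $N_j=(\tau_j-r(j))+|\mathcal I_j|$, we get $\sum_jN_j\mathbf 1_{A_j}\le2T$. Take expectations.

**Part (iii), bias.** We bound the two terms in Lemma A.1. There is no bias on $\mathcal I_0$. On $\mathcal I_j$, the first two times contribute at most $2M^2$.

Consider $t=\tau_j+s+1\in\mathcal I_j$ with $s\ge1$. Then $b_t=0$ unless $j\in J$ and there is no alarm in $(\tau_j,\tau_j+s]$. In that case

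$$b_t^2=\frac{\delta^2a^2}{(a+s+1)^2}\le d(s)^2-d(s-1)^2 .$$

Multiply by the bound (6) and sum over $s$. For each value of $\xi$ the sum telescopes. Given $r(j)$, the expected total is therefore at most

$$\mathbb E\min\big\{d(|\mathcal I_j|),(\gamma(N_j)+\xi)_+\big\}^2\le\mathbb E(u_j+|\xi|)^2\le(u_j+1)^2 .$$

**Part (iii), variance.** We have $\sum_t1/n_t\le\sum_{\text{blocks}}H_L$. The last block contributes at most $1+\log T$.

If $\tau_j$ is the last change in a mixed block, then $A_j$ holds and $L\le N_j$. In expectation, mixed blocks thus contribute at most $\mathbb E\sum_{j\in J}q_j(1+\log N_j)$.

Let $F$ be the contribution of clean blocks. A clean block of length $n$ starting at $r$ requires $C^r_{r+n}(Z)\ge\gamma^\star(n)$, which is independent of $r$ being a restart time. So (5) gives $\mathbb EF\le\mathbb EK/2$. By (2), $K\le S+1+F$, and hence $\mathbb EF\le S+1$. Adding the contributions proves (iii). ∎

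### A.3 Proof of Theorem 4.1

For $1\le j\le S$, put $v_j=N_jq_j$ if $j\in J$ and $v_j=0$ otherwise. Proposition 3.1(i) and subadditivity of the square root give

$$u_j\le\sqrt{2\log N_j}-\sqrt{2\log(1/q_j)}+a+2\le\sqrt{2\log(1+v_j)}+a+2 .$$

Also, $q_j\log N_j=q_j\log v_j+q_j\log(1/q_j)\le\log(1+v_j)+1$. So the $j$th term in part (iii) is at most $f(v_j)$, where

$$f(v)=3\log(1+v)+3(a+3)\sqrt{\log(1+v)}+(a+3)^2+1 .$$

The function $f$ is positive, increasing and concave. By part (ii) and Jensen's inequality, $\mathbb E\sum_jf(v_j)\le Sf(2T/S)$. Since $\Lambda\ge1$, the bound follows. The case $S=0$ is immediate from part (iii). ∎

### A.4 Proof of Theorem 4.2

We use a selection inequality. Let $\mathcal A$ be a random index set with $\mathbb E|\mathcal A|\le k$ and $\mathbb E\sum_{i\in\mathcal A}e^{Y_i}\le V$, where $V\ge k>0$. Then

$$\mathbb E\sum_{i\in\mathcal A}Y_i\le k\log(eV/k).\tag{7}$$

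This follows from $Y\le u+e^{Y-u}$ with $u=\log(V/k)$. Write $\Psi=(S+1)\log(eT/(S+1))$ and $C_t=C^{r_t}_t(X)$.

**Step 1: The number of blocks.** If $C^r_{r+n}(Z)\ge x$, then some prefix or suffix of $Z_r,\dots,Z_{r+n-1}$, of length $k$ say, has absolute sum at least $x\sqrt{k/2}$. For each of the two ends and each dyadic range of $k$, the sub-Gaussian maximal inequality bounds this probability by $2e^{-x^2/8}$. There are at most $2\log(en)$ ranges, so

$$\mathbb P\big(C^r_{r+n}(Z)\ge x\big)\le8\log(en)e^{-x^2/8},\qquad\mathbb Ee^{C^r_{r+n}(Z)^2/16}\le9\log(en).$$

At ages $n_t\ge2$, rule (1) raises an alarm exactly when $U_t\le p(n_t)e^{C_t^2/16}$. For either choice of $U_t$, a new block is therefore clean with conditional probability at most $\sum_{n\ge2}9p(n)\log(en)\le1/2$. By (2), $\mathbb EK\le2(S+1)$.

**Step 2: The alarm budget.** Let $\mathcal Q$ be the set of times $t\le T$ with $n_t\ge2$ and no alarm. Take uniform $U_t$. For $n_t\ge2$, the conditional alarm probability is $\chi_t=\min\{1,p(n_t)e^{C_t^2/16}\}$; set $\chi_t=0$ otherwise.

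The ages at alarms sum to at most $T$, so $\mathbb E\sum_tn_t\chi_t\le T$. For $t\in\mathcal Q$ we have $\chi_t<1$, and so $e^{C_t^2/16}=\chi_t/p(n_t)$. Hence

$$\mathbb E\sum_{t\in\mathcal Q}e^{C_t^2/16}\le18\,T\log^3(eT).\tag{8}$$

**Step 3: Sums of squares.** Let $V(r,t)=\sum_{i=r}^{t-1}(X_i-\bar X_{r:t-1})^2$. The analysis-of-variance identity reads

$$V(r,t)=V(r,k)+V(k,t)+D^r_{k,t}(X)^2 .\tag{9}$$

Consider a block with samples $r,\dots,z$, and put $v_t=(t-r)/(t-r+1)$ on it. Suppose $z>r$. Applying (9) to one sample at a time gives the recursive-residual identity (Brown et al., 1975):

$$\sum_{t=r+1}^{z-1}v_t(X_t-\hat\mu_t)^2=V(r,z).$$

Applying it instead at the change points, from right to left, gives

$$V(r,z)\le\sum_{t=r}^{z-1}Z_t^2+\sum_{j:\,r<\tau_j<z}C_{t_j}^2,\qquad t_j=\min\{\tau_{j+1},z\}.$$

Over all blocks, the $t_j$ are distinct and form a set $\mathcal A\subseteq\mathcal Q$ with $|\mathcal A|\le S$.

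Now add the term $t=z$, sum over blocks and take expectations. The pair $(v_t,\hat\mu_t)$ is independent of $Z_t$, and $\mathbb EZ_t^2\le1$. Therefore

$$\mathbb E\sum_{t=2}^Tv_t(\hat\mu_t-\mu_t)^2\le\mathbb E\sum_{t=1}^T(1-v_t)+\mathbb E\sum_{t\in\mathcal A}C_t^2+\mathbb E\sum_{\text{blocks}:\,z>r}(X_z-\hat\mu_z)^2 .\tag{10}$$

**Step 4: The three terms.** The first term equals $\mathbb E\sum_{\text{blocks}}H_L$. Since $e^{H_L}\le eL$, it is $O(\Psi)$ by (7).

For uniform $U_t$, the second term is $O(\Psi+(S+1)\log\log(eT))$ by (7) and (8). For $U_t\equiv1$ it is $O(S\log(eT))$, because $C_t<\gamma_t$ on $\mathcal Q$.

Let $Z^*_t=\max_{r<t}|\bar Z_{r:t-1}|$. For $x\ge2$,

$$\mathbb P(Z^*_t\ge x)\le\sum_{n\ge1}2e^{-nx^2/2}\le4e^{-x^2/2},$$

so $\mathbb Ee^{(Z^*_t)^2/4}=O(1)$. Moreover,

$$|\hat\mu_t-\mu_t|\le M+Z^*_t,\qquad|X_t-\hat\mu_t|\le M+Z^*_t+Z^*_{t+1}.\tag{11}$$

By (7) and Step 1, the third term in (10) is $O(\Psi+M^2(S+1))$. So is the regret incurred at restart times. At all other times $v_t\ge1/2$, so (10) proves the regret bound.

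**Step 5: The price.** By (11), the regret is also $O((1+M^2)T)$. Put $\ell=T/(S+1)$. Put $y=\log\log T$ for uniform $U_t$, and $y=\log T$ for $U_t\equiv1$. For large $T$, the ratio defining the price is

$$O\Big(\frac{\min\{\ell,\ \log(e\ell)+y\}}{\log(e\ell)}\Big).$$

Considering $\ell\le\sqrt y$ and $\ell>\sqrt y$ separately shows that this is $O(y/\log y)$. ∎

### A.5 Lemmas for the lower bounds

The *null* environment has $\mu\equiv0$ and standard Gaussian noise.

**Lemma A.3 (A quiet window).** *Fix $\varepsilon\in(0,1)$ and let $T$ be large. Suppose a threshold rule has null regret at most $\rho\log(eT)$, where $1\le\rho\le\log T$. Put $A=\lfloor\varepsilon T/(20\rho)\rfloor$. Then for some integer $t_0\in[T/4,T/2]$, the null probability of an alarm in $[t_0-A,t_0+A]$ is at most $\varepsilon$.*

*Proof.* By Lemma A.1, the null regret is $\mathbb E\sum_{\text{blocks}}H_{L'}$, where $L'$ counts the predictions a block makes up to time $T$. At most $\min\{L',3A\}$ of these prediction times lie within distance $A$ of an alarm in $[1,T]$. Since $H_n/n$ is nonincreasing, $\min\{L',3A\}\le3AH_{L'}/H_{3A}$.

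The expected number of such times is thus at most $3A\rho\log(eT)/H_{3A}\le4A\rho\le\varepsilon T/5$. Average over the integers in $[T/4,T/2]$, of which there are at least $T/5$. ∎

Given $d>0$, put $h=\lceil4d^2/M^2\rceil$ and $\Delta=d/\sqrt h\le M/2$. The *square wave* $\omega$ of strength $d$, with $m$ runs starting at $t_1$, is zero before $t_1$. It then alternates between $\Delta$ and $-\Delta$ on $m$ runs of length $h$, and keeps its last value afterwards. It has $m$ change points.

**Lemma A.4 (Square waves).** *For $r<t_1$ and $r+2\le t\le t_1+mh$,*

$$0\le\sum_{i<t}\omega_i\le\Delta h,\qquad C^r_t(\omega)\le d+d\sqrt{h/(t_1-r)} .$$

*Proof.* The first claim is immediate. It implies that a sum of $l$ consecutive entries before $t$ has absolute value at most $\Delta\min\{l,h\}\le d\sqrt l$. Now

$$|D^r_{k,t}(\omega)|\le\frac{|\sum_{i=k}^{t-1}\omega_i|}{\sqrt{t-k}}+\frac{|\sum_{i=r}^{k-1}\omega_i|}{\sqrt{k-r}} .$$

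The first term is at most $d$. The second vanishes unless $k>t_1$, and is then at most $\Delta h/\sqrt{t_1-r}$. ∎

**Lemma A.5 (A cascade in Gaussian noise).** *Fix $\varepsilon\in(0,1)$, $\rho\ge1$ and a schedule with null regret at most $\rho\log(eT)$. Let $A$ be as in Lemma A.3. Along a sequence $T\to\infty$, let $d$ and $m$ satisfy $1\le d\le\log T$, $mh\le T/2$, $\liminf\log m/\log T>0$, and*

$$d+\sqrt{2\log(mh)}+2\le\gamma(A).$$

*Then $\mathcal R_T(\gamma;\mathcal G_{m,T})\ge(1-\varepsilon-o(1))\,md^2$.*

*Proof.* Let $\mu$ be the square wave of strength $d$ with $m$ runs, starting at the time $t_0$ of Lemma A.3. The alarms up to time $t_0$ are the same as under the null. So $r_{t_0+1}<t_0-A$ with probability at least $1-\varepsilon$.

Put $x=\sqrt{2\log(mh)}+1$. Each restart produces a prediction at age one, so the expected number of restart times before $t_0$ is at most $\rho\log(eT)$. Consider the event that $C^r_t(Z)\ge x$ for some restart time $r<t_0$ and some $t\in(t_0,t_0+mh)$. By independence and (4), its probability is at most

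$$\rho\log(eT)\cdot mh\cdot10x^2(\log T)e^{-x^2/2}=O(\log^3T)\,e^{-\sqrt{2\log(mh)}}=o(1).$$

Outside the two exceptional events, take $r=r_{t_0+1}$. Lemma A.4 gives $C^r_t(X)<d+1+x\le\gamma(A)$ throughout the wave. No alarm occurs, and $|b_t|\ge\Delta(1-h/A)$ at each of its $mh$ times. Apply Lemma A.1. ∎

### A.6 Proof of Theorem 4.3

Suppose the price is at most $\rho$ for all $T$, where $\rho\ge1$.

**Step 1: The schedule is not too low.** Suppose $\gamma(T)\le\sqrt{2\log T}-3$ for infinitely many $T$. Run the null environment to such a horizon. By Lemma A.1 at the split $k=t-1$, and by (3), the probability of an alarm at $t$ given $n_t\ge2$ is at least

$$p_0=\bar\Phi\big(\sqrt{2\log T}-3\big)\ge T^{-1}e^{\sqrt{2\log T}-1/2}.$$

Hence $\mathbb P(n_t=1)+\mathbb P(n_{t+1}=1)\ge p_0$ for $2\le t<T$. The regret is at least $p_0(T-2)/2$, which eventually exceeds $\rho\log(eT)$. This is a contradiction.

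**Step 2: The schedule is not too high.** Suppose $\gamma(n)-\sqrt{2\log n}$ is unbounded above. Fix $d\ge1$, and let $n\to\infty$ along values with $\gamma(n)\ge\sqrt{2\log n}+d+3$. Take $\varepsilon=1/2$, $T=\lceil40\rho n\rceil$ and $m=\lfloor T/(2h)\rfloor$.

Then $A\ge n$, and eventually $\sqrt{2\log(mh)}\le\sqrt{2\log n}+1$. Lemma A.5 gives

$$md^2/3\le\rho(m+1)\log\frac{eT}{m+1}\le2\rho m\log(2eh).$$

Since $h=\lceil4d^2/M^2\rceil$, this fails for large $d$. ∎

### A.7 Proof of Theorem 4.4

Put $\rho=\max\{1,\rho_T(\pi;\mathcal E)\}$. We may assume $\rho\le\log T$. Take $A$ and $t_0$ from Lemma A.3 with $\varepsilon=0.01$. Let $Q$ be the event that the null run has no alarm in $[t_0-A,t_0+A]$.

For $t$ in this window, let $\tilde\gamma_t$ be the threshold the rule would use if no alarm occurred in $[t_0-A,t)$. These values depend only on the seed and the alarms before $t_0-A$. They are therefore independent of $(Z_i)_{i\ge t_0-A}$. Put

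$$x=\tfrac13\sqrt{\log T}\ \text{ in case (a)},\qquad x=\tfrac13\sqrt{\log\log T}\ \text{ in case (b)}.$$

**Step 1: The threshold stays high.** We claim that

$$\mathbb P\Big(\min_{t_0\le t\le t_0+A}\tilde\gamma_t\ge x\Big)\ge0.99-o(1).\tag{12}$$

By the definition of the statistic, $|\bar Z_{k:t-1}-\bar Z_{r:t-1}|\le C^r_t(Z)/\sqrt{t-k}$. So whenever $t-2l>r$, the standard normal variable

$$Y_{t,l}=\sqrt{2l}\,\big(\bar Z_{t-l:t-1}-\bar Z_{t-2l:t-1}\big)$$

satisfies $|Y_{t,l}|\le3C^r_t(Z)$. On $Q$, it follows that $\tilde\gamma_t\ge|Y_{t,l}|/3$ whenever $t_0-A+2l\le t\le t_0+A$. Recall that the maximum of $N$ independent standard normals exceeds $\sqrt{\log N}$ with probability tending to one.

In case (a), on $Q$ the minimum in (12) is at least every $\tilde\gamma_t$ with $t_0-A\le t\le t_0$. The variables $Y_{t_0-2i,1}$, for $0\le i<\lfloor A/2\rfloor$, are independent. There are $T^{1-o(1)}$ of them, so their maximum is $(\sqrt2+o(1))\sqrt{\log T}$ in probability. This gives (12).

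In case (b), let $\theta$ be the first time at which the minimum in (12) is attained. Given $\theta$, the variables $Y_{\theta,2^i}$ with $2\le2^{i+1}\le A$ are orthogonal contrasts of $(Z_i)_{i\ge t_0-A}$, and hence are independent standard normals. There are $\lfloor\log_2A\rfloor\ge\log T$ of them, which gives (12).

**Step 2: A good history.** Let $\mathcal H$ be generated by the seed and $(Z_i)_{i<t_0}$, and put $r=r_{t_0}$. Let $G\in\mathcal H$ be the event on which all of the following hold:

- the event in (12);
- $\mathbb P(Q\mid\mathcal H)\ge0.9$;
- $|\sum_{i=r}^{t_0-1}Z_i|\le2\sqrt{t_0-r}$.

The second condition fails with probability at most $0.1$, by Markov's inequality. The third fails with probability at most $1/4$, by Lemma A.1. So $\mathbb P(G)\ge1/2$ for large $T$. Alarms up to $t_0$ are $\mathcal H$-measurable, so on $G$ there is almost surely none in $[t_0-A,t_0]$, and $r<t_0-A$.

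**Step 3: Switching off the noise.** Let $\omega$ be the square wave of strength $d=x/2$, with $m=\lfloor A/(4h)\rfloor$ runs starting at $t_1=t_0+\lceil A/2\rceil$. Consider the environment

$$X_t=Z_t\quad(t<t_0),\qquad X_t=\omega_t\quad(t\ge t_0).$$

It lies in $\mathcal E_{m+1,T}$. We show by induction that, on $G$, it causes no alarm at any $t\in(t_0,t_1+mh]$. If none has occurred before $t$ in this range, the threshold is $\tilde\gamma_t$.

*Splits $k\le t_0$.* Each $D^r_{k,t}(X)$ is an affine function of $y=\sum_{i=t_0}^{t-1}X_i$, with $\mathcal H$-measurable coefficients. The values of $y$ for which all these statistics are below $\tilde\gamma_t$ in absolute value form an interval.

Under the null, $y\sim\mathcal N(0,t-t_0)$ given $\mathcal H$, and $y$ lies in this interval on $Q$. The interval thus has Gaussian measure at least $0.9>1-\bar\Phi(1)$, so it contains $[-\sqrt{t-t_0},\sqrt{t-t_0}]$. In the new environment, $y=0$ for $t\le t_1$, and $0\le y\le\Delta h\le\sqrt{A/2}$ afterwards. So these splits raise no alarm.

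*Splits $k>t_0$.* The samples before $t_0$ contribute at most $|\sum_{i=r}^{t_0-1}Z_i|/\sqrt{k-r}\le2$. By Lemma A.4, the wave contributes at most $d+1$. The total is below $x\le\tilde\gamma_t$ for large $T$. This completes the induction.

**Step 4: The regret.** On $G$, the predictions during the wave satisfy $|\hat\mu_t|\le2/\sqrt A+\Delta h/A=o(1)$, while $\Delta\to M/2$. For large $T$ the regret is therefore at least $md^2/4$, and so

$$md^2/4\le\rho\,(m+2)\log\frac{eT}{m+2}.$$

Since $T/(m+2)\le4hT/A=O(\rho d^2)$, we get $d^2=O(\rho\log(\rho d^2))$. Thus either $\rho>d^2$ or $\rho=\Omega(d^2/\log d)$. Substituting $d=x/2$ proves both parts. ∎

### A.8 Proof of Theorem 4.5

**Step 1: Upper bound.** Put $V=(T/S)\log T=T^{1-\beta+o(1)}$. By Proposition 3.1(ii), the expected number of $j\in J$ with $N_jq_j>V$ is at most $2S/\log T$. Each term in part (iii) is $O(\log T)$, so these indices contribute $O(S)$.

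Now suppose $N_jq_j\le V$. Uniformly over $n\le T$, we have $\gamma(n)\le\sqrt{c\log n}+o(\sqrt{\log T})$.

If $q_j\ge1/\log T$, then $N_j\le V\log T$. The $j$th term is at most $((c+1)(1-\beta)+o(1))\log T$.

If $q_j<1/\log T$, then $q_j\log N_j\le1$. Write $N_j=T^x$ with $x\in[0,1]$. Proposition 3.1(i) gives

$$u_j\le\big(g(x)+o(1)\big)\sqrt{\log T},\qquad g(x)=\sqrt{cx}-\sqrt{2(x-1+\beta)_+}\ge0 .$$

On $[0,1-\beta]$ we have $g^2\le c(1-\beta)$. On $[1-\beta,1]$, the function $g^2$ is affine minus a positive multiple of the concave function $\sqrt{x(x-1+\beta)}$. It is therefore convex, and at most $\max\{c(1-\beta),(\sqrt c-\sqrt{2\beta})^2\}$. Summing over $j$ proves the upper bound.

**Step 2: Missed changes.** The null regret is at most $2\log(eT)$, by Proposition 3.1(iii). For small $\varepsilon>0$, apply Lemma A.5 with $m=S$ and $d=(\sqrt c-\sqrt{2\beta}-\varepsilon)\sqrt{\log T}$. Letting $\varepsilon\to0$ gives the lower bound $(\sqrt c-\sqrt{2\beta})^2$.

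**Step 3: Detected changes.** Put $\ell=\lfloor T/(S+1)\rfloor$ and $\tau_j=1+j\ell$ for $j\le S$. Let the means alternate between $0$ and $M$. Write

$$a_j=\tau_j-r(j),\qquad w=\lceil\log^2T\rceil,\qquad\eta=(\log T)^{1/4}.$$

For each $1\le j<S$, the following three statements hold with probability $1-o(1)$, uniformly in $j$.

*(F1) Every alarm in $(\tau_j,\tau_{j+1}]$ is within $w$ steps of the first one.* After that first alarm and until $\tau_{j+1}$, the algorithm behaves as in a fresh null run. By (5), each block of an infinite null run ends with probability at most $1/2$. So the last restart of that run is almost surely finite, and its law does not depend on $T$.

*(F2) $C^r_t(Z)\le\eta$ whenever $|r-\tau_j|\le2w$ and $|t-\tau_{j+1}|\le2w$.* This follows from (4) and a union bound over $O(w^2)$ pairs.

*(F3) If $a_j\ge\eta$, there is an alarm in $(\tau_j,\tau_j+w]$.* Put $s=\min\{a_j,w\}$. At least half the times in $[r(j),\tau_j)$ have the level opposite to $\mu_{\tau_j}$. Hence $|D^{r(j)}_{\tau_j,\tau_j+s}(\mu)|\ge(M/2)\sqrt{s/2}$. The threshold is at most $\gamma(2a_j)$, which is $o(\sqrt s)$ uniformly over $\eta\le a_j\le T$. The noise term is standard normal by Lemma A.1.

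These statements imply $a_{j+1}\ge\eta$. If $a_j\ge\eta$, then (F1) and (F3) give

$$r(j+1)\in(\tau_j,\tau_j+2w].\tag{13}$$

Suppose instead that $a_j<\eta$ and $a_{j+1}<\eta$. By (F1), the first alarm after $\tau_j$ is at some $t\in[\tau_{j+1}-2w,\tau_{j+1}]$. But (F2) gives $C^{r(j)}_t(X)\le M\sqrt\eta+\eta<\gamma(\ell-2w)$, a contradiction.

Applying this at $j-1$ and then at $j$ shows that (13) and (F2) hold with probability $1-o(1)$ for each $2\le j<S$. On that event,

$$\sum_{t\in\mathcal I_j}1/n_t\ge\log(\ell-2w).$$

Let $s^*=\lfloor(\gamma(\ell-2w)-2\eta)^2/M^2\rfloor$, which is at most $w$ for large $T$. At $t=\tau_{j+1}+s$ with $0\le s\le s^*$,

$$C^{r(j+1)}_t(X)\le M\sqrt s+\eta<\gamma(\ell-2w).$$

No alarm occurs at these times, and each has $b_t^2=(1-o(1))M^2$. Hence $\sum_{t\in\mathcal I_{j+1}}b_t^2\ge(c-o(1))\log\ell$.

By Lemma A.1, the regret is at least $(c+1-o(1))S\log\ell$. Since $\log\ell=(1-\beta+o(1))\log T$, this completes the proof. ∎

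### A.9 Tightness for the original ATC

Until its first alarm, the algorithm of GIZ predicts $\bar X_{1:t-1}$ and uses a threshold of at least $\sqrt{6\log(t-1)}$. With error budget $\alpha\in(0,1)$, it raises no alarm under the null with probability at least $1-\alpha$ (their Lemma A.2).

Take Gaussian noise and a square wave of strength $d=\sqrt{\log T}$, with $S\le T/(2h)$ runs starting at $\lceil T/2\rceil$. By (4) and Lemma A.4, with probability $1-o(1)$,

$$C^1_t(X)\le(1+\sqrt2)\sqrt{\log T}+2$$

throughout the wave. Since $1+\sqrt2<\sqrt6$, no alarm occurs up to the end of the wave, with probability at least $1-\alpha-o(1)$.

Over the wave, $\bar X_{1:t-1}\to0$ uniformly in probability, while $\Delta\to M/2$. The regret is therefore at least $(1-\alpha-o(1))\,S\log T$. ∎
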